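# Supermemory methods for monotone equations with convex constraints: convergence without solvability and nearly optimal evaluation bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection methods for a monotone equation $F(x)=0$ on a closed convex set $X\subset R^n$ are usually analyzed under the hypothesis that a solution exists. We remove this hypothesis together with Lipschitz continuity. We give a derivative-free method with unlimited memory whose residuals converge to $\inf_X\|F\|$ for every $F$ that is continuous and monotone on $R^n$. Whenever the infimum is attained, the whole sequence converges to a global minimizer of this nonconvex problem. We also determine the best worst-case excess over the infimum after $N$ evaluations of $F$. Suppose that $n\ge2$, that $X$ lies in a ball of radius $R$, that $F$ has a concave modulus of continuity $\omega$, and that the infimum is at most $\delta$, where $0<\delta\le\omega(R)/8$. Then this excess is $\omega(a)$, where $a\,\omega(a)=\delta RN^{-2/(n-1)}$, up to an absolute constant in the excess and a factor $O(n^2\ln^2(N\omega(R)/\delta))$ in the number of evaluations. For $L$-Lipschitz mappings it is $\sqrt{L\delta R}\,N^{-1/(n-1)}$. The method uses neither $\omega$ nor $\delta$, and the lower bound covers randomized methods. Only evaluations of $F$ are counted.

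**Keywords** Monotone equations · Supermemory method · Least residual · Global convergence · Evaluation complexity

**Mathematics Subject Classification** 90C30 · 65K05 · 65H10 · 90C60

## 1 Introduction

This paper deals with the constrained system

$$F(x)=0,\quad x\in X, \tag{1.1}$$

in which $X\subset R^n$ is nonempty, closed and convex, and $F:R^n\to R^n$ is continuous and satisfies

$$(F(x)-F(y))^T(x-y)\ge0,\quad\forall x,y\in R^n. \tag{1.2}$$

We write $\|\cdot\|$ for the Euclidean norm, $B(x,R)$ for a closed ball, $P_X$ for the projection onto $X$, and $F_k$ for $F(x_k)$. We do not suppose that (1.1) is solvable, and we put

$$\delta^*=\inf_{x\in X}\|F(x)\|,\qquad X^*=\{x\in X:\|F(x)\|=\delta^*\}. \tag{1.3}$$

If (1.1) has a solution, then $X^*$ is its solution set. In general $X^*$ is the set of least-squares solutions, and it need not be convex.

Systems of this kind occur, for example, in compressive sensing (Xiao and Zhu 2013). Their solvability can be fragile. The standard test problem $F_i(x)=\exp(x_i)-1$, $x\ge0$, loses its solution when any positive constant is added to one component.

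Most derivative-free methods for (1.1) descend from the hyperplane projection method of Solodov and Svaiter (1998) and its constrained form (Wang et al. 2007). Ou and Liu (2017, Theorem 3.5) combined this method with supermemory gradient directions. They proved convergence to a solution under two assumptions: (A1) a solution exists, and (A2) $F$ is Lipschitz continuous. Later work treats general classes of directions (Gonçalves and Menezes 2021; Ou and Li 2023), dispenses with A2 (see Hamiss et al. 2026 for a recent example), and gives $O(k^{-1/2})$ residual rates (see Kimiaei et al. 2026). Cutting-plane methods solve monotone and Minty variational inequalities with a number of evaluations logarithmic in the accuracy (Nemirovski et al. 2010; Anagnostides et al. 2025). For the equation (1.1), all these results depend on A1.

Inconsistent monotone problems have a theory of their own, centred on the element of least norm in the closure of the range of a maximal monotone operator (Pazy 1971; Bauschke and Moursi 2021; Park and Ryu 2023). This theory gives $\delta^*$ when $X=R^n$, but not under constraints. Indeed, the sum of $F$ and the normal cone of a bounded set $X$ always has a zero, whatever the value of $\delta^*$. We know of no published convergence theorem or matching complexity bounds for (1.3) on the class of continuous monotone mappings.

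We obtain the following results.

1. Without A1 and A2, a new method satisfies $\|F_k\|\to\delta^*$, and $\{x_k\}$ converges to a point of $X^*$ whenever $X^*\neq\emptyset$ (Theorem 3.5). The set $X$ may be unbounded. No deterministic method has this convergence property for all continuous $F$ (Proposition 4.2).
2. For bounded $X$, $n\ge2$, every concave modulus $\omega$, and $\delta^*\le\delta\le\omega(R)/8$, we prove the matching upper and lower bounds described in the abstract (Theorem 5.2). For $\omega(t)=Ht^\nu$ the optimal excess is
$$H^{\frac1{1+\nu}}(\delta R)^{\frac\nu{1+\nu}}N^{-\frac{2\nu}{(1+\nu)(n-1)}}.$$
A grid search on $X$ gives only the order $N^{-\nu/n}$.

The new method is not the algorithm of Ou and Liu. It remembers all its cuts and computes centroids, so it is not meant for large problems. We also show what the original directions achieve with a modified line search (Theorem 4.1).

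Section 2 states the algorithms and Sect. 3 analyzes them. Section 4 discusses the roles of memory and monotonicity. Section 5 constructs worst-case problems, and Sect. 6 concludes.

## 2 Supermemory algorithms

We begin with the scheme of Ou and Liu (2017). Given an integer $m>0$ and $\rho\in(0,\frac12)$, they take $d_k=-F_k$ for $k\le m$ and

$$d_k=-F_k+\frac{\rho\|F_k\|}{\sum_{i=1}^m\|d_{k-i}\|}\sum_{i=1}^md_{k-i},\quad k>m. \tag{2.1}$$

A line search along $d_k$ produces a trial point $z_k$, and then

$$x_{k+1}=P_X\left[x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right]. \tag{2.2}$$

This step rests on the inequality $F(z_k)^T(z_k-u)\ge0$, which holds when $F(u)=0$. For a least-squares solution $u$ we only have $(F(z_k)-F(u))^T(z_k-u)\ge0$. We therefore search for the pair $(u,F(u))$, with unknowns $(p,\eta)\in R^n\times R^n$. The last inequality is not convex in this pair. We cancel its bilinear term by adding a second inequality, which comes from the constraint and from a point $w$ called an anchor.

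Fix $x_0\in X$ and $R>0$. Let $W_0=\{x_0\}$. For $j\ge1$, let $W_j$ be a maximal subset of the sphere $\|w-x_0\|=2R$ whose points have mutual distances greater than $2^{1-j/2}R$. Every point of the sphere is then within $2^{1-j/2}R$ of $W_j$.

To count $W_j$, rescale the sphere to radius one and put $t=2^{-j/2}$. The balls of radius $t/2$ about the points of $W_j$ are disjoint and lie in a spherical shell. Hence

$$|W_j|\le\frac{(1+t/2)^n-(1-t/2)^n}{(t/2)^n}\le2n\Big(1+\frac2t\Big)^{n-1}\le2n\,(9\cdot2^j)^{\frac{n-1}2}. \tag{2.3}$$

The first algorithm minimizes $\|F\|$ over a compact convex set to a prescribed accuracy $\Delta$. It keeps the best residual $U$ found so far, two positive numbers $\theta$ and $\sigma$, and a memory $\mathcal S$ of affine functions. Their current values define the convex sets

$$K_0=B(x_0,R)\times B(0,\theta),$$
$$K^-=\{(p,\eta)\in K_0:\ \|\eta\|\le U-\Delta,\ \ S(p,\eta)\ge-\sigma\ \ \forall S\in\mathcal S\},$$
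$$K^+=\{(p,\eta)\in K_0:\ \|\eta\|\le U-\tfrac\Delta2,\ \ S(p,\eta)\ge-2\sigma\ \ \forall S\in\mathcal S\}.$$

**Algorithm 2.1**

**Step 0** Input a nonempty compact convex set $Y\subset B(x_0,R)$, an accuracy $\Delta>0$ and a cap $\bar\theta\in[0,\infty]$. Set $\hat y:=P_Y[x_0]$, $U:=\|F(\hat y)\|$ and $r:=R$. If $U\le\Delta$, return $\hat y$.

**Step 1** Set $\sigma:=r\Delta/8$, $\lambda:=4r/\Delta$ and $j:=0$.

**Step 2** Set $\theta:=2^j\sigma/R$ and $\mu:=\theta/R$. For each $w\in W_j$ in turn, set $\mathcal S:=\emptyset$ and repeat the following pass as long as $K^-\ne\emptyset$.

(a) Let $(x,\xi)$ be the centroid of $K^+$, and compute
$$y=P_Y\left[\frac{x-\lambda\xi+\lambda\mu w}{1+\lambda\mu}\right],\qquad b=\frac{x-y}\lambda-\xi,\qquad d=\xi-F(y). \tag{2.4}$$
If $\|F(y)\|<U$, set $\hat y:=y$ and $U:=\|F(y)\|$. If $\|d\|\le\Delta/2$, end the pass.

(b) Put $z=x$ if $\|x-y\|>r$, and $z=x+rd/\|d\|$ otherwise. Evaluate $F(z)$. If $\|x-y\|\le r$ and $\|F(z)-F(y)\|>\Delta/4$, set $r:=r/2$ and go to Step 1.

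(c) Add to $\mathcal S$ the function
$$S(p,\eta)=(F(z)-\eta)^T(z-p)+(b+\eta)^T(y-p). \tag{2.5}$$

**Step 3** If $\min\{U-\Delta,\bar\theta\}\le\theta$, return $\hat y$. Otherwise set $j:=j+1$ and go to Step 2.

**Remark 2.1** The terms $\pm\eta^Tp$ in (2.5) cancel, so $S$ is affine. Separators of this form come from projective splitting (Eckstein and Svaiter 2008; Johnstone and Eckstein 2022). Cutting at the centroid is due to Levin (1965) and Newman (1965). A net on a surrounding sphere is also the device by which Dudley (1974) approximates convex bodies. The new point is that anchors on one sphere reduce the nonconvex problem (1.3) to convex problems.

Approximate minimizers need not converge as $\Delta\to0$, so the second algorithm selects among them. Let $B_1,B_2,\ldots$ enumerate the closed balls with rational centres and positive rational radii. Let $0<R_1\le R_2\le\cdots$ be such that the sets $X_k=X\cap B(x_0,R_k)$ have union $X$. In iteration $k$, all calls of Algorithm 2.1 use $R=R_k$ and $\Delta=\Delta_k:=2^{-k}$.

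**Algorithm 2.2**

**Step 0** Set $k:=1$.

**Step 1** Set $Y:=X_k$, and let $v$ be the output of Algorithm 2.1 on $Y$ with cap $\infty$. Put
$$V_k=\|F(v)\|+\Delta_k,\qquad\bar\theta_k=2\max\{\|F(v)\|-\Delta_k,0\}.$$

**Step 2** For $i=1,\ldots,k$, if $Y\cap B_i\neq\emptyset$, let $v'$ be the output of Algorithm 2.1 on $Y\cap B_i$ with cap $\bar\theta_k$. If $\|F(v')\|\le V_k$, set $Y:=Y\cap B_i$ and $v:=v'$.

**Step 3** Set $x_k:=v$ and $k:=k+1$, and go to Step 1.

**Remark 2.2** The greedy rule in Step 2 is modelled on the proof of the low basis theorem of Jockusch and Soare (1972). The caps serve only to keep the calls in Step 2 about as cheap as the call in Step 1.

## 3 Convergence analysis

We work with two assumptions. The first is in force unless stated otherwise, and the second is used only for rates.

**B1** $F$ is continuous and monotone on $R^n$, and $X$ is nonempty, closed and convex.

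**B2** $X\subset B(x_0,R)$, and $\|F(x)-F(x')\|\le\omega(\|x-x'\|)$ for $x,x'\in B(x_0,2R)$. Here $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and it vanishes only at $0$.

We use two classical theorems.

- (Minty 1962) Under B1, the mapping $x\mapsto x+sF(x)$ is a bijection of $R^n$ for each $s\ge0$.
- (Grünbaum 1960) A closed halfspace containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.

The normal cone of $Y$ at $y$ is denoted by $N_Y(y)$. It is a monotone mapping, and $v-P_Y[v]\in N_Y(P_Y[v])$ for all $v$.

For a run of Algorithm 2.1, put

$$\delta_Y=\min_Y\|F\|,\qquad G=\max\Big\{\Delta,\ \max_{B(x_0,2R)}\|F\|\Big\}.$$

All points at which $F$ is evaluated lie in $B(x_0,2R)$.

The first lemma is a minimum principle. It is the reason why anchors are needed only on a sphere.

**Lemma 3.1** *If $\delta_Y>0$, then $\|F(u)\|=\delta_Y$ at some point $u$ of the boundary of $Y$ in $R^n$.*

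*Proof* Let $u_0\in Y$ be a minimizer, and define $x(s)$ for $s\ge0$ by $x(s)+sF(x(s))=u_0$. For $s>0$, monotonicity between $x(s)$ and $u_0$ gives $(F(x(s))-F(u_0))^TF(x(s))\le0$. Hence $\|F(x(s))\|\le\delta_Y$.

Next, take the inner product of the identity
$$x(s)-x(s')+s\big(F(x(s))-F(x(s'))\big)=(s'-s)F(x(s'))$$
with $x(s)-x(s')$. This gives $\|x(s)-x(s')\|\le|s-s'|\delta_Y$, so the path is continuous.

If the path stayed in $Y$, we would have $\delta_Y\le\|F(x(s))\|\le2R/s$ for all $s>0$, which is impossible. It therefore meets the boundary of $Y$, and the meeting point is a minimizer. ∎

**Lemma 3.2** *Whenever Algorithm 2.1 reaches Step 3, we have $\delta_Y>\min\{\theta,U-\Delta\}$.*

*Proof* We fix $r$ and use induction on $j$. Suppose that $\delta_Y\le\min\{\theta,U-\Delta\}$. If $j=0$, let $u$ be any minimizer. If $j\ge1$, the algorithm did not stop at level $j-1$, so the induction hypothesis gives $\delta_Y>\theta/2>0$. In this case Lemma 3.1 allows us to take a minimizer $u$ on the boundary of $Y$.

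We first choose $\zeta^*\in N_Y(u)$ and $w\in W_j$ such that

$$w^*:=u+\frac{F(u)+\zeta^*}\mu\quad\text{satisfies}\quad\|w-w^*\|\le2^{1-j/2}R. \tag{3.1}$$

Since $\|F(u)\|\le\theta=\mu R$, the point $u+F(u)/\mu$ lies in $B(x_0,2R)$. For $j=0$ we may thus take $\zeta^*=0$ and $w=x_0$. For $j\ge1$ the cone $N_Y(u)$ contains a ray, so $\zeta^*$ can be chosen with $\|w^*-x_0\|=2R$. Then some $w\in W_j$ satisfies (3.1).

Consider any function $S$ stored for this anchor. By (2.4), $b=\zeta+\mu(y-w)$ for some $\zeta\in N_Y(y)$. By (3.1), $-F(u)=\zeta^*+\mu(u-w^*)$. Consequently
$$b+F(u)=(\zeta-\zeta^*)+\mu(y-u)-\mu(w-w^*).$$
The monotonicity of $F$ and $N_Y$ now yields

$$S(u,F(u))\ge\mu\|y-u\|^2-\mu\|w-w^*\|\,\|y-u\|\ge-\frac\mu4\|w-w^*\|^2\ge-2^{-j}\theta R=-\sigma.$$

Since $U$ never increases, $(u,F(u))$ belonged to $K^-$ throughout the treatment of $w$. But that treatment ended with $K^-=\emptyset$, a contradiction. ∎

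The next proof uses the standard volume argument for the method of centroids (Nemirovski and Yudin 1983).

**Lemma 3.3** *The set $K^+$ has positive volume whenever $K^-\ne\emptyset$, so every pass is well defined. Each treatment of an anchor takes at most*
$$1+4.37\,n\ln\frac{144GR^2}{\Delta r^2}$$
*passes.*

*Proof* We have $\theta\le2G$. Indeed, $\theta\le\Delta/8$ for $j=0$, and a level $j\ge1$ is entered only if $\theta/2<U-\Delta<G$. Hence, for $(p,\eta)\in K_0$ and $S\in\mathcal S$,

$$|S(p,\eta)|\le3R(G+\theta)+2R\Big(\frac{2R}\lambda+2\theta\Big)=3RG+7R\theta+\frac{R^2\Delta}r\le\frac{18GR^2}r=:M.$$

Put $\tau=\sigma/M=\Delta r^2/(144GR^2)$. Then $\tau<1$ and $\tau\theta\le\Delta/2$.

Let $q\in K^-$, and consider the set $(1-\tau)q+\tau K_0\subset K_0$. On it we have $\|\eta\|\le U-\Delta+\tau\theta\le U-\Delta/2$, and $S\ge-\sigma-\tau M=-2\sigma$ for all $S\in\mathcal S$. This set therefore lies in $K^+$, and

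$$K^-\ne\emptyset\quad\Longrightarrow\quad\operatorname{vol}K^+\ge\tau^{2n}\operatorname{vol}K_0. \tag{3.2}$$

We claim that after a completed pass, $(x,\xi)$ is not an interior point of the updated $K^+$. If $\|d\|\le\Delta/2$, then $\|\xi\|\ge\|F(y)\|-\Delta/2\ge U-\Delta/2$, which proves the claim in this case. Otherwise a function $S$ is added, and

$$S(x,\xi)=(F(z)-\xi)^T(z-x)-\frac{\|x-y\|^2}\lambda.$$

If $\|x-y\|>r$, then $z=x$ and $S(x,\xi)<-r^2/\lambda=-2\sigma$. If $\|x-y\|\le r$, the test in (b) was passed, and

$$S(x,\xi)\le\frac r{\|d\|}\big(F(z)-F(y)-d\big)^Td\le r\Big(\frac\Delta4-\|d\|\Big)<-\frac{r\Delta}4=-2\sigma.$$

This proves the claim.

The updated $K^+$ is thus a convex subset of the old one, and it lies on one side of a hyperplane through the old centroid. By Grünbaum's theorem, each completed pass multiplies $\operatorname{vol}K^+$ by at most $1-1/e$. If pass number $i$ is started, (3.2) gives $(1-1/e)^{i-1}\ge\tau^{2n}$. Hence $i\le1+4.37\,n\ln(1/\tau)$. ∎

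**Theorem 3.4** *Suppose that B1 holds. Algorithm 2.1 stops after finitely many evaluations with a point $\hat y\in Y$. If $\delta_Y\le\bar\theta$, then*
$$\|F(\hat y)\|\le\delta_Y+\Delta.$$
*Moreover, let $a\in(0,R]$ be such that $\|F(x)-F(x')\|\le\Delta/4$ for all $x,x'\in B(x_0,2R)$ with $\|x-x'\|\le a$. Put $\bar\delta=\min\{\delta_Y,\bar\theta\}$ and $\Lambda=\ln\big(2304\,GR^2/(\Delta a^2)\big)$. For $n\ge2$, the number of evaluations is at most*

$$1+10n\Lambda^2+240n^2\Lambda\left(\frac{576\,\bar\delta R}{\Delta a}\right)^{\frac{n-1}2}. \tag{3.3}$$

*Proof* A number $a$ as in the statement exists by uniform continuity. When the test in (b) is made, we have $\|z-y\|\le2r$, so $r$ is halved only if $2r>a$. Hence every value of $r$ exceeds $a/4$, and there are at most $3+\log_2(R/a)\le\Lambda$ such values. For each of them, the bound $\theta\le2G$ leaves only finitely many levels. Together with Lemma 3.3, this proves termination.

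The accuracy claim is clear if the algorithm stops in Step 0. Suppose that it stops in Step 3 and that $\delta_Y\le\bar\theta$. If $U-\Delta>\theta$, then $\bar\theta\le\theta$ by the stopping rule and $\delta_Y>\theta$ by Lemma 3.2, a contradiction. So $U-\Delta\le\theta$, and Lemma 3.2 gives $\delta_Y>U-\Delta$.

It remains to count evaluations. By Lemma 3.3 and $r>a/4$, one anchor takes at most $5n\Lambda$ passes, and hence at most $10n\Lambda$ evaluations. Level $0$ contributes one anchor for each value of $r$.

By Lemma 3.2 and Step 3, a level $j\ge1$ is entered only if $2^{j-1}\sigma/R<\bar\delta$, that is, only if $2^j<16\bar\delta R/(\Delta r)$. We sum (2.3) over these $j$, and then over the values of $r$. Both sums are bounded by geometric series with ratio at most $2^{-1/2}$. The number of anchors treated at levels $j\ge1$ is therefore at most

$$2n(2+\sqrt2)^2\left(\frac{144\,\bar\delta R}{\Delta\,a/4}\right)^{\frac{n-1}2}\le24n\left(\frac{576\,\bar\delta R}{\Delta a}\right)^{\frac{n-1}2}.$$

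Adding the evaluation in Step 0 gives (3.3). ∎

We can now prove the main convergence theorem.

**Theorem 3.5** *Suppose that B1 holds, and let $\{x_k\}\subset X$ be generated by Algorithm 2.2. Then*

$$\lim_{k\to\infty}\|F_k\|=\delta^*. \tag{3.4}$$

*If $X^*\ne\emptyset$, the whole sequence converges to a point of $X^*$. In particular, it converges to a solution of (1.1) if there is one. If $X^*=\emptyset$, then $\|x_k\|\to\infty$.*

*If, in addition, $n\ge2$, $X\subset B(x_0,R)$ and $R_k\equiv R$, then $\|F_k\|\le\delta^*+2^{1-k}$. In this case iteration $k$ costs at most $k+1$ times the bound (3.3), taken with $\Delta=2^{-k}$ and $\bar\delta=2\delta^*$.*

*Proof* Let $\delta_k=\min_{X_k}\|F\|$, so that $\delta_k\downarrow\delta^*$. By Theorem 3.4,

$$\delta^*+\Delta_k\le V_k\le\delta_k+2\Delta_k,\qquad\bar\theta_k\le2\delta_k.$$

Throughout Step 2 we have $v\in Y$ and $\|F(v)\|\le V_k$. This proves (3.4) and, by Theorem 3.4, the statements for bounded $X$. Every accumulation point of $\{x_k\}$ lies in $X^*$, so $\|x_k\|\to\infty$ when $X^*=\emptyset$.

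Now let $X^*\neq\emptyset$. Observe that $\bar\theta_k\ge\delta^*$ for all large $k$. This is trivial if $\delta^*=0$, and otherwise it holds once $\Delta_k\le\delta^*/2$.

Put $Z_0=R^n$, and define $Z_i$ recursively as follows. If $Z_{i-1}\cap B_i\cap X^*\ne\emptyset$, we call $i$ *selected* and put $Z_i=Z_{i-1}\cap B_i$. Otherwise we put $Z_i=Z_{i-1}$.

We claim that, for each fixed $i$ and all large $k$, the set $Y$ equals $X_k\cap Z_i$ after the first $i$ indices of Step 2 have been processed. This is true for $i=0$. Suppose that it is true for $i-1$, and distinguish two cases.

- If $i$ is selected, then $Y\cap B_i$ contains a point of $X^*$ for large $k$. Theorem 3.4 gives $\|F(v')\|\le\delta^*+\Delta_k\le V_k$, so $Y$ is replaced by $Y\cap B_i$.
- If $i$ is not selected, the compact set $X\cap Z_{i-1}\cap B_i$ misses $X^*$. On this set $\|F\|\ge\delta^*+\gamma$ for some $\gamma>0$. Since $V_k\to\delta^*$, the set $Y$ is left unchanged for large $k$.

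The claim follows. In particular, for each $i$ we have $x_k\in Z_i$ for all large $k$.

The sets $Z_i\cap X^*$ are nonempty, closed and nested. Some index is selected, because the balls cover $R^n$, and from that index on these sets are compact. They therefore have a common point $\bar x\in X^*$. Every index $i$ with $\bar x\in B_i$ is selected, so $x_k\in Z_i\subset B_i$ for all large $k$. Such balls have arbitrarily small radii, and hence $x_k\to\bar x$. ∎

**Remark 3.1** Let $n\ge2$, let B2 hold with $\omega(t)=Ht^\nu$, $0<\nu\le1$, and take $R_k\equiv R$. Then $\Lambda=O(k)$ in iteration $k$. For a fixed problem, Algorithm 2.2 therefore reaches $\|F_k\|\le\delta^*+\Delta$ after a total of
$$O\Big(\Delta^{-\frac{(n-1)(1+\nu)}{2\nu}}\ln^2\tfrac1\Delta\Big)$$
evaluations. If $\delta^*=0$, the last term of (3.3) vanishes and the total is polylogarithmic in $1/\Delta$, as one expects from a cutting-plane method.

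## 4 Further discussion

We first ask what can be achieved without A1 when only $m$ past directions are stored. Let **Algorithm 4.1** be the scheme (2.1)–(2.2), stopped if $F_k=0$, with $z_k=x_k+r_kd_k/\|d_k\|$. Here $r_k$ is the first of the numbers $R,R/2,R/4,\ldots$ for which

$$\|F(z_k)-F_k\|\le\tfrac14\|F_k\|. \tag{4.1}$$

This test is of the type introduced by Khobotov (1987). It terminates by continuity.

**Theorem 4.1** *Suppose that B1 and B2 hold. For every $a\in(0,R]$, Algorithm 4.1 produces an iterate with $k\le50R^2/a^2$ and*

$$\|F_k\|\le\max\left\{4\omega(a),\ \frac{48\,\delta^*R}a\right\}. \tag{4.2}$$

*Each iteration before the first such iterate uses at most $3+\log_2(R/a)$ evaluations.*

*Proof* By (2.1), $\|d_k+F_k\|\le\frac12\|F_k\|$. Hence the angle between $-d_k$ and $F_k$ has cosine at least $\sqrt3/2>3/4$. Put $g=F(z_k)$ and $h=g^T(x_k-z_k)$. Then (4.1) gives

$$h\ge\tfrac12r_k\|F_k\|,\qquad\|g\|\le\tfrac54\|F_k\|.$$

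Let $u\in X^*$. Since $\|z_k-u\|\le3R$, monotonicity gives
$$g^T(x_k-u)\ge h+F(u)^T(z_k-u)\ge h-3\delta^*R.$$
As the projection is nonexpansive, (2.2) implies

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\frac{h(h-6\delta^*R)}{\|g\|^2}.$$

Suppose that (4.2) fails at $k$. Then every trial radius not exceeding $a$ satisfies (4.1). Hence $r_k>a/2$, which gives the evaluation count and also $h>12\delta^*R$. The squared distance to $u$ therefore decreases by at least
$$\frac{h^2}{2\|g\|^2}\ge\frac{2r_k^2}{25}>\frac{a^2}{50}.$$
Since $\|x_0-u\|\le R$, the assertion follows. ∎

The bound (4.2) does not tend to $\delta^*$ as more iterations are allowed. Remark 5.1 below shows that, in high dimension, a substantial improvement requires exponentially many evaluations.

We next show that the convergence of the iterates in Theorem 3.5 depends on monotonicity. A dense search would give (3.4) for every continuous $F$, but it would not give a convergent sequence.

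**Proposition 4.2** *Let $n=1$ and $X=[0,3]$. Consider deterministic methods that compute each $x_k$ from finitely many values of $F$. No such method converges to a point of $X^*$ for every continuous $F$.*

*Proof* Suppose that there is such a method. Put $m_j=1+2^{-j}$, and let $I_j=(0,1)$ for even $j$ and $I_j=(2,3)$ for odd $j$. We construct continuous functions $f_j:R\to[m_j,2]$, points $c_j\in I_j$, indices $k_j$ and finite sets $P_j$. We start from $f_0\equiv2$, $c_{-1}=5/2$, $c_0=1/2$, $k_0=0$ and $P_0=\emptyset$.

At stage $j$ we have $f_j(c_{j-1})\le m_{j-1}$. We can therefore choose $c_{j+1}\in I_{j+1}\setminus P_j$ with $f_j(c_{j+1})<m_{j-2}$. Define
$$f_{j+1}(x)=\min\{f_j(x),\ m_{j+1}+A|x-c_{j+1}|\},$$
where $A$ is so large that $f_{j+1}=f_j$ on $P_j$ and wherever $f_j\ge m_{j-2}$. Then $0\le f_j-f_{j+1}\le2^{2-j}$, and $c_{j+1}$ is the only minimizer of $f_{j+1}$.

When applied to $f_{j+1}$, the method thus has an iterate in $I_{j+1}$ with some index $k_{j+1}>k_j$. Let $P_{j+1}$ consist of $P_j$ and all points evaluated up to that moment.

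The uniform limit $f$ of the $f_j$ is continuous and agrees with $f_j$ on $P_j$. When applied to $f$, the method therefore has $x_{k_j}\in I_j$ for every $j\ge1$, and it does not converge. ∎

## 5 Worst-case problems

This section shows that (3.3) is nearly optimal. A *method with $N$ evaluations* may know $X$, $\omega$ and $\delta$, and may be randomized. It evaluates $F$ at no more than $N$ adaptively chosen points of $R^n$ and returns a point $\hat x\in X$. The *excess* of its output is $\|F(\hat x)\|-\delta^*$.

Hiding a small bump is the classical way to prove lower bounds in global optimization (Nemirovski and Yudin 1983). The task here is to hide as many bumps as possible while keeping $F$ monotone. We repeatedly use the fact that $\omega(t)/t$ is nonincreasing.

**Theorem 5.1** *Let $n\ge2$, let $\omega$ be as in B2, and let $0<\delta\le\omega(R)/8$ and $0<a\le R$. Let $x_0=0$, and let $X$ be the half of $B(0,R)$ on which the first coordinate is nonnegative. For every method with $N$ evaluations there is a mapping $F$ that satisfies B1, B2 and $\delta^*\le\delta$, and for which the excess is at least $\omega(a)/4$ with probability at least*

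$$1-(N+1)\left(\frac{4a\,\omega(a)}{\delta R}\right)^{\frac{n-1}2}. \tag{5.1}$$

*Proof* Write $x=(t,v)\in R\times R^{n-1}$, and put

$$\mu=\frac\delta{2R},\qquad h=\frac{\omega(a)}2,\qquad\kappa=\frac h{2a},\qquad\ell=\sqrt{2\kappa\mu},\qquad\varepsilon=\delta+\frac h2.$$

Since $2\mu\le\omega(R)/(8R)\le\omega(a)/(8a)<\kappa$, we have $\ell\le\kappa$. Define

$$s(v)=\sqrt{\varepsilon^2-\mu^2\min\{\|v\|,R\}^2},\qquad\varphi(t)=\min\{h,\max\{t,0\}\}.$$

Because $\mu R\le\varepsilon/2$, the function $s$ is $\mu$-Lipschitz. For an $\ell$-Lipschitz function $q:R^{n-1}\to R$, let

$$F^q(t,v)=\big(\mu t+s(v)-\varphi(q(v)-\kappa t),\ \ \mu v\big). \tag{5.2}$$

*Monotonicity.* Fix two points $x,x'$. Let $Dt$, $Dv$, $Ds$, $Dq$ and $D\varphi$ denote the differences of the corresponding terms of (5.2) at these points. Since $\varphi$ is nondecreasing and 1-Lipschitz, $D\varphi\,(Dq-\kappa Dt)\ge(D\varphi)^2$. Hence

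$$-D\varphi\,Dt\ge\frac{(D\varphi)^2-D\varphi\,Dq}\kappa\ge-\frac{(Dq)^2}{4\kappa}\ge-\frac\mu2\|Dv\|^2.$$

Also $Ds\,Dt\ge-\frac\mu2\big((Dt)^2+\|Dv\|^2\big)$. It follows that

$$(F^q(x)-F^q(x'))^T(x-x')=\mu(Dt)^2+\mu\|Dv\|^2+Ds\,Dt-D\varphi\,Dt\ge0.$$

*Modulus of continuity.* Let $r=\|x-x'\|\le4R$. Since $\kappa+\ell\le h/a$,

$$\|F^q(x)-F^q(x')\|\le2\mu r+h\min\{1,r/a\}.$$

The first term is at most $\omega(R)r/(8R)\le\omega(r)/2$. The second equals $\frac12\omega(a)\min\{1,r/a\}\le\omega(r)/2$. Thus B1 and B2 hold.

*The hidden minimizers.* For $q\equiv0$ and $x\in X$, the term $\varphi$ vanishes, and

$$\|F^0(x)\|^2\ge s(v)^2+\mu^2\|v\|^2=\varepsilon^2. \tag{5.3}$$

For $c\in R^{n-1}$ with $\|c\|\le R$, put

$$h_c=s(c)-\sqrt{\delta^2-\mu^2\|c\|^2},\qquad q_c(v)=\max\{h_c-\ell\|v-c\|,0\}.$$

Since $\mu\|c\|\le\delta/2$, we have
$$0<h_c\le\frac{\varepsilon^2-\delta^2}{\frac{\sqrt3}2(\varepsilon+\delta)}<h.$$
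Therefore $\|F^{q_c}(0,c)\|=\delta$, and $\delta^*\le\delta$ for $F^{q_c}$. Moreover, $F^{q_c}=F^0$ outside the open cylinder $\|v-c\|<h/\ell$, and $(h/\ell)^2=a\,\omega(a)R/\delta$.

Choose a maximal family of points $c$ with $\|c\|\le R$ and mutual distances at least $2h/\ell$. Their cylinders are disjoint. The balls of radius $2h/\ell$ about these points cover the ball of radius $R$ in $R^{n-1}$. Comparing volumes, we see that the family has

$$J\ge\left(\frac{R\ell}{2h}\right)^{n-1}=\left(\frac{\delta R}{4a\,\omega(a)}\right)^{\frac{n-1}2}$$

members.

*The count.* Fix the random choices of the method and run it on $F^0$. Its evaluation points and its output meet at most $N+1$ cylinders. For every other $c$ in the family, the run on $F^{q_c}$ is identical. By (5.3), its excess is then at least $\varepsilon-\delta=\omega(a)/4$. Averaging over $c$ and over the random choices, we find one $c$ for which this happens with probability at least $1-(N+1)/J$. ∎

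To compare the two bounds, define $\Phi(s)=\omega(a)$ for $s>0$, where $a$ is the unique root of $a\,\omega(a)=s$. The function $\Phi$ is nondecreasing. Since $\Phi(s)^2/s=\omega(a)/a$ is nonincreasing,

$$\Phi(Cs)\le\sqrt C\,\Phi(s),\quad C\ge1. \tag{5.4}$$

**Theorem 5.2** *Let $n\ge2$, $N\ge1$ and $0<\delta\le\omega(R)/8$. Consider all problems that satisfy B1, B2 and $\delta^*\le\delta$, and put*

$$E_N=\Phi\big(\delta RN^{-2/(n-1)}\big),\qquad\Lambda_N=3\ln\frac{N^2\omega(R)}\delta.$$

1. *For every method with $N$ evaluations, one of these problems forces an excess of at least $E_N/32$ with probability at least $1/2$.*
2. *On each of these problems, Algorithm 2.1 with $Y=X$, $\bar\theta=\infty$ and $\Delta=48E_N$ returns a point with excess at most $48E_N$. It uses at most $1+10n\Lambda_N^2+240n^2\Lambda_NN$ evaluations.*

*Proof* Put $s=\delta RN^{-2/(n-1)}$.

For the first assertion, let $a\,\omega(a)=s/64$. Then $a\le R$, because $R\omega(R)\ge8\delta R$. The probability (5.1) equals $1-(N+1)/(4^{n-1}N)\ge1/2$. By (5.4), $\omega(a)/4\ge E_N/32$.

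For the second assertion, the excess is bounded by Theorem 3.4. To count evaluations, let $a\,\omega(a)=144s$. By (5.4), $\omega(a)\le12E_N=\Delta/4$. On $B(x_0,2R)$ we have $\|F\|\le\delta+\omega(3R)<4\omega(R)$.

If $a>R$, this bound is at most $\Delta$, and the algorithm stops in Step 0. If $a\le R$, then (3.3) applies, with

$$\frac{576\,\bar\delta R}{\Delta a}\le\frac{144\,\delta R}{a\,\omega(a)}=N^{\frac2{n-1}},\qquad\frac G\Delta\le\frac{\omega(R)}{\omega(a)}\le\frac Ra=\frac{R\,\omega(a)}{144s}\le\frac{N^2\omega(R)}{144\,\delta}.$$

Hence $\Lambda\le\ln\big(2304(R/a)^3\big)\le\Lambda_N$, and the stated count follows. ∎

For $\omega(t)=Ht^\nu$ we have $\Phi(s)=H^{1/(1+\nu)}s^{\nu/(1+\nu)}$. This gives the Hölder and Lipschitz rates announced in Sect. 1 and in the abstract.

**Remark 5.1** Under the hypotheses of Theorem 5.2, take $a\,\omega(a)=\delta R$ in Theorem 4.1. Algorithm 4.1 then reaches a residual of at most $48E_1$, with a number of evaluations independent of $n$. On the other hand, (5.4) gives $E_N\ge E_1/2$ for all $N\le2^{n-1}$. Thus no method with at most $2^{n-1}$ evaluations improves on the worst-case accuracy of the limited-memory method by more than an absolute constant factor.

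## 6 Conclusion

For continuous monotone mappings, neither solvability nor Lipschitz continuity is needed for global convergence, once solutions are understood in the least-squares sense. For bounded sets, $n\ge2$ and $0<\delta\le\omega(R)/8$, the excess attainable with $N$ evaluations is $\Phi(\delta RN^{-2/(n-1)})$, up to the factors in Theorem 5.2.

Two questions remain open. The upper and lower evaluation bounds differ by factors that are polynomial in $n$ and logarithmic in $N\omega(R)/\delta$, and we do not know which of these are necessary. In addition, the arithmetic cost of centroids and projections has not been counted, and no numerical experiments are reported. An economical implementation of Algorithm 2.1 in low dimension is left for future work.
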